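\documentclass[letterpaper]{article}
\usepackage{times,amssymb,amsmath,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof }}{\hfill$\Box$\par\medskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}

\begin{document}
\title{Constant-Factor Robust Data Center Control in Polynomial Time for a Fixed Number of Load Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data center has many server blocks, but its load is often described by a Markov chain with only a few modes.
Dynamic programming takes time exponential in the number of blocks, however few the modes are.
We show that the number $n$ of modes alone bounds the loss needed to avoid this cost.
We assume continuous capacities, convex Lipschitz operating costs and a switching cost given by a fixed norm.
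Operating costs and transitions may vary arbitrarily with time.
For every fixed $n$, we compute in polynomial time a policy for the robust Markov Decision Process whose cost is at most $n^2+n-1$ times the optimum, plus an arbitrarily small additive error.
This factor does not depend on the number of blocks, the horizon or the rectangular uncertainty sets.
With known transitions, a randomized method achieves the factor $2n-1$ in expectation, using a polynomial-size table of target configurations.
No smaller factor is possible for such tables.
In the robust case, approximating the optimal value within a factor below $1+c(n-1)$ is NP-hard, for an absolute constant $c>0$.

\medskip\noindent\textbf{\textit{Keywords:}} data center control, Markov decision process, approximation algorithm, robustness
\end{abstract}

\section{Introduction}

Idle servers waste energy, but switching them on and off is also costly.
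An operator must therefore adjust capacity in view of a future load that is random and imperfectly modeled.
Weng, Qiu, Costanzo, Yin and Sinopoli \cite{Weng} formulated this problem as a robust Markov Decision Process (MDP) with $B$ heterogeneous server blocks and several job classes.
In their model the load depends on a mode, such as peak, normal or off-peak, whose transition probabilities lie in uncertainty sets.
They stress that the number $n$ of modes is small in practice, and their experiments use $n=3$.
Nevertheless, their algorithm is exponential in $B$, and they note that large data centers call for other techniques.

Existing guarantees do not remove this obstacle.
Optimal policies for multi-factor capacity problems have a control-limit structure \cite{EV}, but each limit depends on the other factors.
Online algorithms need no model of the load \cite{LWAT,AQ,Sellke}, but for general convex costs their ratios must grow with the dimension.
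The classical bound for stochastic dual dynamic programming is exponential in the dimension \cite{Lan}.
Recent analyses improve its dependence on the horizon \cite{Leclere} or on the dimension \cite{BGLM}, but we know of none that is polynomial in both for our problem.
For stochastic packing, on-the-fly gradient methods give an additive error proportional to the horizon \cite{CCG}.
On the negative side, two-stage robust covering is hard to approximate when scenarios are given implicitly \cite{FJMM}.

Constant factors against the best policy are known in special cases, including capacity expansion \cite{TR} and Markov paging \cite{KPR,PV}.
The work closest to ours is that of Dehghani et al.\ \cite{DEHLS}.
For the $k$-server problem with independent requests, they show that a precomputed sequence of configurations loses a factor of at most $3$.
For Markov requests, Coester and Tudose \cite{CT} obtain nearly optimal policies in time polynomial in the number of configurations.
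They leave open which structured problems admit bounds polynomial in their natural parameters.

In this paper, we consider the model of \cite{Weng} with continuous capacities, convex Lipschitz operating costs and switching costs given by a fixed norm.
Up to an additive error whose logarithm enters the running time, we prove the following for every fixed $n$.
\begin{itemize}
\item The robust MDP has a deterministic polynomial-time $(n^2+n-1)$-approximation (Theorem~\ref{thm:robust}).
\item With known transitions, a randomly structured table of polynomial size, filled by one convex program, gives the factor $2n-1$ in expectation (Theorem~\ref{thm:known}).
\item The factor $2n-1$ is exactly optimal among policies that use polynomially many configurations (Theorem~\ref{thm:table}).
\item Approximating the robust value within a factor below $1+c(n-1)$ is NP-hard (Theorem~\ref{thm:hard}).
\end{itemize}
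For three modes, the two upper bounds are $11$ and $5$.
To our knowledge, these are the first polynomial-time guarantees for general convex costs in this model that depend on neither the number of blocks nor the horizon.
They need no mixing assumption and no lower bound on the transition probabilities.
The degree of the polynomial grows linearly with $n$, and we leave a gap between $n$ and $n^2$ in the robust case.

The method removes one mode at a time.
At each time step we select one mode and prescribe a fixed configuration for it.
Between two visits to selected modes, the controller faces a problem with one mode fewer.
The main point is that a good selection only \emph{adds} to the price of switching, so the losses do not multiply through the recursion.

\section{Background and Problem Definition}

We recall the model, explain what we use in place of threshold rules, and define the robust objective.

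\subsection{Data Center Control}

A configuration is a vector $x\in X=\prod_{b=1}^B[0,M_b]$ of active capacities.
The set of modes is $\Theta$, with $|\Theta|=n$.
The horizon is $h$, the discount factor is $\gamma\in(0,1]$, and the initial state $(x_1,\theta_1)$ is given.
At step $t$, the controller observes $\theta_t$, pays $f_t(\theta_t,x_t)$, and chooses $x_{t+1}\in X$ at cost $\|x_{t+1}-x_t\|$.

The operating cost $f_t(\theta,x)$ includes energy and the expected quality-of-service cost in mode $\theta$ after optimal load balancing.
In \cite{Weng} the arrival rates are also part of the state.
They affect only the current cost, so averaging them out does not change the problem.

We assume that each $f_t(\theta,\cdot)$ is nonnegative on $X$, and convex and $L$-Lipschitz on $\mathbb R^B$ with respect to $\|\cdot\|$.
The norm is arbitrary, the main example being $\sum_b\beta_b|x_b|$.
We denote the diameter of $X$ by $\Delta$.
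Values and subgradients of the costs and of the norm are given by oracles.

\subsection{Threshold Policies and Target Tables}

For each time and mode, a threshold rule in the sense of \cite{Weng} either keeps the configuration or moves it to one of $2^B$ fixed points.
Convexity does not make such a rule optimal in every state, contrary to the statement of \cite[Theorem 1]{Weng}.
Take $X=[0,1]\times[0,4]$, the $\ell_1$ norm, one mode, $h=2$ and $f_2(\theta,(x,x'))=(2/\gamma)|x-1|$.
For $j=0,\ldots,4$, the unique optimal action at $(0,j)$ is $(1,j)$.
This requires five points, whereas $2^B=4$.

We keep the idea of moving to precomputed points and let the point depend on a small memory.
A \emph{target table} is a finite automaton that reads the modes and has a configuration, its \emph{target}, attached to each state.
At each step the controller updates the automaton and moves to the current target.

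\subsection{Robust MDP}

The law of $\theta_{t+1}$ is chosen by nature from a nonempty compact convex set $\PP_t^{\theta_t}$ of distributions \cite{NEG}.
We access these sets by linear optimization.
Transitions are \emph{known} if all the sets are singletons.

A policy $\pi$ maps histories of modes to configurations.
A strategy $\nu$ of nature maps histories of modes to admissible distributions.
Since $\pi$ is deterministic, nature gains nothing by also observing the configurations.
The \emph{robust cost} of $\pi$ is its largest expected discounted cost over all $\nu$.

Let $\OPT$ be the least robust cost, and let $\OPT_w$ be the least robust cost when switching costs are multiplied by $w\ge1$.
Clearly $\OPT_w\le w\,\OPT$.
Our policies pay the true switching costs, and we compare them with $\OPT_w$.

\section{Near-Optimal Policies in Polynomial Time}

We first define the subproblems of the recursion.
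We then treat known transitions, the robust case, and the solving method for the robust case.

\subsection{Tasks and Pinning}

A \emph{node} is a pair $v=(t,\theta)$, and the nodes with time $t$ form \emph{layer} $t$.
Write $f_v=f_t(\theta,\cdot)$ and $\PP_v=\gamma\PP_t^\theta$, a set of nonnegative vectors on layer $t+1$.
The missing mass $1-\gamma$ ends the process at no cost.
On layer $h$, set $\PP_v=\{0\}$.
We add a node $o$ in layer $0$ that leads surely to $(1,\theta_1)$.

A \emph{task} $(r,A)$ consists of a root node $r$ and a set $A$ of later nodes, called \emph{active}.
Its \emph{width} is the largest size of a layer $A_t$ of $A$.
Its \emph{parameters} $y=(z,c)$ are a point $z_v\in\mathbb R^B$ and a number $c_v$ for each node.

The process leaves $r$ with configuration $z_r$.
On arriving at $v$ with configuration $x$, the controller pays $f_v(x)+c_v$.
If $v\in A$, it chooses a new configuration and pays for switching.
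Otherwise it pays $\|x-z_v\|$ and the task stops.
Let $J(\pi,\nu;y)$ be the expected cost.
Let $\mu^\nu(v)$ be the probability of reaching $v\in A$ before stopping, which does not depend on $\pi$.

If switching at active nodes is given weight $w$, the optimal robust value of the task is $W_w^{r,A}(y)=Q_r(z_r)$, where
\begin{align}
Q_v(a)&=\max_{p\in\PP_v}\sum_{v'}p(v')\big[f_{v'}(a)+c_{v'}+V_{v'}(a)\big],\label{eq:Q}\\
V_v(x)&=\begin{cases}\min_{a\in X}\big[w\|a-x\|+Q_v(a)\big]&\text{if }v\in A,\\ \|x-z_v\|&\text{otherwise.}\end{cases}\label{eq:V}
\end{align}
By backward induction, these functions are convex.
Let $\sigma_v(x)$ be a fixed minimizer in (\ref{eq:V}).
The original problem is the task of width $n$ with root $o$, all later nodes active, $z_o=x_1$ and $c=0$.
Its value is $\OPT_w$.

Let $S\subseteq A$ contain one node from each nonempty layer of $A$.
To \emph{pin} $S$ is to force the choice $z_v\in X$ at each $v\in S$.
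Going backward through $v\in S\cup\{r\}$, define
\begin{equation}\label{eq:U}
u_v=W_{w'}^{v,A\setminus S}(z,c+u),\qquad U_{w'}^S(z,c)=u_r .
\end{equation}
Here only nodes later than $v$ are retained, and $u$ is zero outside $S$.
Thus $U_{w'}^S$ is the optimal robust value of the pinned task, with switching weight $1$ on $S$ and $w'$ on $A\setminus S$.
Each task in (\ref{eq:U}) has smaller width than $(r,A)$, or has no active node.

Policies for the tasks in (\ref{eq:U}) can be \emph{concatenated}.
Start with the policy for $r$, and whenever some $v\in S$ is reached, move to $z_v$ and start the policy for $v$.

\subsection{Known Transitions}

\begin{thm}\label{thm:known}
Suppose that transitions are known, and let $\delta>0$.
A randomized algorithm computes a target table with at most $(h+1)^n$ targets whose cost, averaged over the randomness of the algorithm, is at most
\[\OPT_{2n-1}+\delta\le(2n-1)\OPT+\delta.\]
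It uses a number of operations and oracle calls polynomial in $(h+1)^n$, $B$ and $\log(2+(L+1)\Delta/\delta)$.
\end{thm}

For a task $(r,A)$, we choose $S$ as the path of a random \emph{guide}.
The guide starts at $r$ and draws its next node from the known transition law.
The draw \emph{fails} if it does not give an active node.
In that case the guide redraws from the next layer of $A$, with probabilities proportional to the reach probabilities $\mu$.
In layers of zero total mass, we select any active node.
The law of $S$ does not depend on the costs.

The next proof couples two copies of the chain when they meet, as in Doeblin's coupling \cite{Lindvall}.
The redraw is in the spirit of Fleming--Viot resampling \cite{BHM}.

\begin{lem}\label{lem:guide}
For all $w'\ge1$ and all parameters $y$,
\[\E_S\min_{z_S\in X^S}U_{w'}^S(z,c)\le W_{w'+2}^{r,A}(y).\]
\end{lem}
\begin{proof}
Let $\sigma$ be the optimal rule for weight $w'+2$.
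We construct random targets along the guide, together with a policy called the \emph{follower}.
The nodes of the follower are those of the true chain and are independent of the guide.
Both start at $(r,z_r)$.
The follower is \emph{alive} until its task stops.
Let $\mathcal G$ be the history of the guide, including its targets, up to the current layer.
Passing to the next layer of positive mass takes three stages.
\begin{enumerate}
\item Both draw their next node independently and keep their configurations.
If the guide fails, it takes a fresh sample of the follower's pair (node, configuration), conditional on $\mathcal G$ and on the follower being alive in the new layer.
The node of this sample has the required redraw law.
\item Both apply $\sigma$. The resulting configuration of the guide is the target of its node.
\item If both are at the same node, the follower jumps to that target.
\end{enumerate}

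Consider the joint law of the two pairs, restricted to the event that the follower is alive.
We claim that this measure is symmetric under exchange of the pairs.
It is so initially.
In stage 1, the part in which both draws succeed remains symmetric.
In the part in which only the guide fails, the two new pairs are independent and identically distributed given $\mathcal G$, so this part is symmetric too.
Stage 2 applies the same map to both pairs.
Stage 3 replaces the part with equal nodes by a measure on the diagonal.
This proves the claim.

By symmetry, stage 3 does not change the marginal law of the follower.
Its pair therefore has, in every layer, the same law as under $\sigma$ without any jump.
In particular, it pays the same expected arrival and stopping costs.
It also has the same expected total movement $M$ in stage 2.

Let $D$ be the expected distance between the two configurations, counting zero when the follower is not alive.
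Let $d$ be their distance before stage 1.
On the event that only the guide fails, the triangle inequality through the old target bounds the contribution to the new $D$ by
\[2\,\E[d;\ \text{only the guide fails}]=\E[d;\ \text{exactly one of the two fails}].\]
The equality holds by symmetry.
Hence stage 1 does not increase $D$.
Stage 2 increases $D$ by at most twice the follower's expected movement, again by symmetry.
Stage 3 decreases $D$ by exactly the expected jump length.
Since $D$ starts at zero and is nonnegative, the expected total jump length is at most $2M$.

For each realization of the guide and its targets, the follower is a policy for the pinned task.
Its expected weighted switching cost is at most $w'M+2M$, which proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:known} }
Define a random \emph{plan} for a task as follows.
Sample $S$, and then independently sample a plan for each task $(v,A\setminus S)$ with $v\in S\cup\{r\}$.
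A task with no active node has the empty plan.
Attach a target variable to every selected node of every subplan.
For width $m$, the number $N_m$ of variables satisfies $N_m\le h+(h+1)N_{m-1}$ and $N_0=0$.
Thus $N_m\le(h+1)^m-1$.

Concatenation turns a plan into a target table.
Indeed, the current variable determines the stack of running subplans.
On arrival at a node, the next variable belongs to the outermost running subplan that selected this node.

We show by induction on $m\ge1$ that, for width at most $m$ and all $y$, the cost with the best targets has expectation at most $W_{2m-1}^{r,A}(y)$.
For $m=1$, each active node is reached by at most one path, so the optimal policy is itself a choice of targets.

For $m\ge2$, condition on $S$ and choose $z_S$ to minimize $U^S_{2m-3}$.
Give each subplan its best targets for the parameters in (\ref{eq:U}), and call its cost $C_v$.
By induction, $\E[C_v\mid S]\le u_v$.
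With $\mu(r)=1$, the cost of the concatenation is
\[\sum_{v\in S\cup\{r\}}\mu(v)C_v-\sum_{v\in S}\mu(v)u_v=u_r+\sum_{v\in S\cup\{r\}}\mu(v)(C_v-u_v).\]
Lemma~\ref{lem:guide} completes the induction.

Finally, a forward pass gives the probability of each transition of the automaton.
The expected cost is then an explicit convex Lipschitz function of the targets.
The ellipsoid method \cite{GLS} minimizes it to accuracy $\delta$ in the stated time.
\hfill$\Box$\par

\subsection{Uncertain Transitions}

\begin{thm}\label{thm:robust}
For every $\delta>0$, a deterministic algorithm computes a policy and a number $\bar v$ such that the robust cost of the policy is at most $\bar v$, and
\[\bar v\le\OPT_{n^2+n-1}+\delta\le(n^2+n-1)\OPT+\delta.\]
Computing and executing the policy take $\big(nhB\log(2+(L+1)\Delta/\delta)\big)^{O(n)}$ operations and oracle calls.
\end{thm}

Nature can now react to $S$ and to the controller's memory, which destroys the symmetry used in Lemma~\ref{lem:guide}.
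We instead guess the reach probabilities, pin the likeliest node of each layer, and use prices to penalize a wrong guess.
The proof uses a sum of pairwise distances, a type of potential familiar from server problems \cite{CKPV}.

Set $w_0=w_1=1$ and $w_m=w_{m-1}+2m$ for $m\ge2$, so that $w_n=n^2+n-1$.

\begin{lem}\label{lem:heavy}
Let $(r,A)$ have width at most $m$, where $m\ge1$.
Let $\hat\mu\in[0,1]^A$, and let $S$ consist of a maximizer of $\hat\mu$ in each nonempty layer of $A$.
For all parameters $y=(z,c)$,
\begin{equation}\label{eq:heavy}
\min_{z_S\in X^S,\ \eta\in[-m\Delta,m\Delta]^A}\Big[U_{w_{m-1}}^S(z,c+\eta)-\eta\cdot\hat\mu\Big]\le W_{w_m}^{r,A}(y).
\end{equation}
\end{lem}
\begin{proof}
Call \emph{stretch} a path through consecutive layers that starts in $S\cup\{r\}$ and has all its other nodes in $A\setminus S$.
Assign a configuration to every stretch.
The one-node stretch $(v)$ receives $z_v$, and the other stretches receive points of $X$.
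This defines a policy $a$ for the pinned task.

Against $a$, nature faces an acyclic MDP whose states are the stretches.
Its occupation measures consist of masses $q(\omega)$ and transition masses $q(\omega,\cdot)\in q(\omega)\PP_v$, where $v$ is the last node of $\omega$.
They satisfy flow conservation and $q((r))=1$, and they form a compact convex set that does not depend on $a$.
Let $C(a,q)$ be the expected cost in the pinned task, with weights $1$ and $w_{m-1}$, and let $\mu^q$ be the vector of reach probabilities.
The left side of (\ref{eq:heavy}) is at most
\[\min_{a,\eta}\ \max_q\ \big[C(a,q)+\eta\cdot(\mu^q-\hat\mu)\big].\]
The bracket is continuous, convex in $(a,\eta)$ and affine in $q$.
By the minimax theorem, we may fix $q$ first.
Write $\mu=\mu^q$ and minimize over $\eta$.
It remains to find $a$ with
\begin{equation}\label{eq:goal}
C(a,q)\le W_{w_m}^{r,A}(y)+m\Delta\|\mu-\hat\mu\|_1 .
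\end{equation}

We build $a$ forward in time, using $Q$, $V$ and $\sigma$ for weight $w_m$.
In each layer, regard the stretches as particles with masses $q_i$, nodes $v_i$ and configurations $a_i$.
Put $Z=\sum_iq_i$ and
\[\Psi=\frac1Z\sum_{i,j}q_iq_j\|a_i-a_j\|,\qquad \Phi=\sum_iq_iQ_{v_i}(a_i)+m\Psi,\]
with $\Psi=0$ if $Z=0$.
Initially $\Phi=W_{w_m}^{r,A}(y)$, and after the last layer $\Phi=0$.
We compare the cost paid with the decrease of $\Phi$ in three stages.

\emph{Transition.}
Each particle splits according to $q$, and the mass that stops is removed.
By (\ref{eq:Q}), the sum $\sum_iq_iQ_{v_i}(a_i)$ covers the arrival costs, the stopping costs and the sum $\sum_iq_iV_{v_i}(a_i)$ over the new particles.
Splitting does not change $\Psi$.
Removing mass does not increase it, because the triangle inequality gives
\[\frac{\partial\Psi}{\partial q_i}=\frac2Z\sum_jq_j\|a_i-a_j\|-\frac1{Z^2}\sum_{j,l}q_jq_l\|a_j-a_l\|\ge0 .\]

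\emph{Movement.}
Every particle applies $\sigma$.
Let $M$ be the mass-weighted distance moved.
By (\ref{eq:V}), replacing the $V$ terms by the new $Q$ terms releases $w_mM$.
We pay at most $w_{m-1}M$, and $\Psi$ grows by at most $2M$.
For $m\ge2$ the released amount suffices, since $w_m=w_{m-1}+2m$.
For $m=1$ there is at most one particle, so $\Psi=0$ and it suffices again.

\emph{Merging.}
Let $v$ be the node of $S$ in the current layer $t$, and let $I$ be the set of particles at $v$.
If $\mu(v)=0$, choose $z_v$ arbitrarily.
Otherwise let $z_v$ be their mass-weighted average, and merge them at $z_v$.
This costs at most $K=\sum_{i\in I}q_i\|a_i-z_v\|\le\Delta Z$ in addition to the movement already paid.

By convexity of $Q_v$, the first term of $\Phi$ does not increase.
By convexity of the norm, neither do the terms of $\Psi$ with exactly one index in $I$.
The terms with both indices in $I$ vanish, and their sum was at least $\mu(v)K/Z$.
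The part of $K$ not covered by the decrease of $\Phi$ is therefore at most
\[K\Big(1-\frac{m\mu(v)}Z\Big)\le\Delta\max\{0,Z-m\mu(v)\}.\]
Since $v$ maximizes $\hat\mu$ on $A_t$ and $|A_t|\le m$,
\[Z-m\mu(v)\le\sum_{v'\in A_t\setminus\{v\}}\big(\mu(v')-\mu(v)\big)\le m\sum_{v'\in A_t}|\mu(v')-\hat\mu(v')| .\]
Summing over the layers proves (\ref{eq:goal}).
\end{proof}

\subsection{Solving Method}

Two difficulties remain.
The set $S$ depends discontinuously on $\hat\mu$, and the values $W$ cannot be computed exactly.
We handle the first by averaging policies obtained from several guesses.
We handle the second by returning an affine lower bound along with every policy.

Both steps use the accuracy certificates of Nemirovski, Onn and Rothblum \cite{NOR}, which are related to the use of the ellipsoid method in \cite{PR}.
No continuity or monotonicity of the oracle is required.

\begin{lem}[\cite{NOR}]\label{lem:cert}
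Let $R\subset\mathbb R^d$ be a box.
Suppose that an oracle returns for each $s\in R$ a vector $e(s)$ with $|e(s)\cdot(s'-s'')|\le G$ for all $s',s''\in R$.
For $0<\epsilon<G$, a number of queries and operations polynomial in $d$ and $\log(2G/\epsilon)$ suffices to find queried points $s_i$ and convex weights $\xi_i$ such that
\[\sum_i\xi_i\,e(s_i)\cdot(s_i-s)\le\epsilon\qquad\text{for all }s\in R .\]
\end{lem}
\begin{proof}
Rescale $R$ to a cube and run the ellipsoid method.
At a center $s_i\in R$, keep the halfspace $e(s_i)\cdot(s-s_i)\le0$; if $e(s_i)=0$, we are done.
At other centers, cut with a facet of $R$.
Stop when the volume is below $(\epsilon/G)^d\,\mathrm{vol}(R)$.
If some $s\in R$ had $e(s_i)\cdot(s_i-s)>\epsilon$ for all $i$, then the set $s+(\epsilon/G)(R-s)$ would have survived every cut, which is impossible.
Linear programming duality now gives the weights.
\end{proof}

\begin{algorithm}[t]
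\caption{Solve$(r,A,m,y,\delta)$}\label{alg}
\begin{algorithmic}[1]
\If{$A=\emptyset$} \Return the empty policy and a tangent of $W^{r,\emptyset}$ at $y$\EndIf
\State $\epsilon\gets\delta/(2h+4)$
\For{each query $\hat\mu$ of Lemma~\ref{lem:cert} on $[0,1]^A$}
 \State $S\gets$ one maximizer of $\hat\mu$ in each nonempty layer of $A$
 \For{each query $s=(z_S,\eta)$ of Lemma~\ref{lem:cert} on $X^S\times[-m\Delta,m\Delta]^A$}
  \For{$v\in S\cup\{r\}$, latest first}
   \State $(\pi_v,\ell_v)\gets$ Solve$(v,A\setminus S,m-1,(z,c+\eta+\hat u),\epsilon)$
   \State $\hat u_v\gets\ell_v(z,c+\eta+\hat u)+\epsilon$, rounded up to a multiple of $\epsilon$
  \EndFor
  \State answer with the gradient in $s'$ of the function $g^s$ in (\ref{eq:g})
 \EndFor
 \State keep the query $s$ with least $g^s(y,s)$, and answer with its $\eta$
\EndFor
\State \Return the averages of the kept policies and of the functions (\ref{eq:ell})
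\end{algorithmic}
\end{algorithm}

\noindent{\bf Proof of Theorem~\ref{thm:robust} }
We show by induction on $m$ that, on a task of width at most $m$, Algorithm~\ref{alg} returns a policy $\pi$ and an affine function $\ell$ with
\begin{equation}\label{eq:inv}
J(\pi,\nu;y)\le\ell(y)+\delta\ \text{ for all }\nu,\qquad \ell(y')\le W_{w_m}^{r,A}(y')\ \text{ for all }y'.
\end{equation}
The theorem follows by applying this to the original task, with $\bar v=\ell(y)+\delta$.

If $A=\emptyset$, choose a maximizing $p$ in (\ref{eq:Q}) and linearize the costs and norms at $y$.
This gives (\ref{eq:inv}).

For the inductive step, note that $W$ is nondecreasing in $c$.
Also, adding $\kappa\ge0$ to $c$ on all inactive nodes raises $W$ by at most $\kappa$, since a task stops only once.
Any affine function lying everywhere below $W$ therefore has nonnegative coefficients on $c$, and those on inactive nodes sum to at most $1$.

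\emph{One inner query.}
Fix $\hat\mu$, $S$ and $s=(z_S,\eta)$.
As in (\ref{eq:U}), the vector $\hat u$ used in the call for $v$ has entries only on later nodes of $S$.
Let $\pi^s$ be the concatenation of the policies $\pi_v$.
Backward induction over $S$ and the first part of (\ref{eq:inv}) give
\begin{equation}\label{eq:concat}
J(\pi^s,\nu;y)+\eta\cdot\mu^\nu\le\hat u_r\qquad\text{for all }\nu.
\end{equation}

For variables $y'=(z',c')$ and $s'=(z'_S,\eta')$, where $s'$ supplies the entries of $z'$ on $S$, define affine functions backward by
\begin{equation}\label{eq:g}
\lambda_v=\ell_v(z',c'+\eta'+\lambda),\qquad g^s(y',s')=\lambda_r-\eta'\cdot\hat\mu .
\end{equation}
Again $\lambda$ has entries only on later nodes of $S$.
The coefficients on $c$ are nonnegative, so comparison with (\ref{eq:U}) yields
\begin{equation}\label{eq:minor}
g^s(y',s')\le U_{w_{m-1}}^S(z',c'+\eta')-\eta'\cdot\hat\mu\qquad\text{for all }y',s'.
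\end{equation}
At $(y',s')=(y,s)$, the difference $\hat u_v-\lambda_v$ is at most $2\epsilon$ plus a nonnegative combination of later differences, with total weight at most $1$.
Hence $\hat u_r\le\lambda_r+2(h+1)\epsilon$.
With (\ref{eq:concat}), this gives
\begin{equation}\label{eq:query}
J(\pi^s,\nu;y)+\eta\cdot(\mu^\nu-\hat\mu)\le g^s(y,s)+2(h+1)\epsilon .
\end{equation}

\emph{The inner loop.}
Lemma~\ref{lem:cert}, with accuracy $\epsilon$, returns queries $s_i$ and weights $\xi_i$.
Define
\begin{equation}\label{eq:ell}
\ell^{\hat\mu}(y')=\min_{s'}\sum_i\xi_i\,g^{s_i}(y',s'),
\end{equation}
where $s'$ ranges over the box of the inner loop.
The sum is affine in $(y',s')$, so $\ell^{\hat\mu}$ is an explicit affine function.
By (\ref{eq:minor}) and Lemma~\ref{lem:heavy}, it lies everywhere below $W_{w_m}^{r,A}$.
The certificate says that $\sum_i\xi_ig^{s_i}(y,s_i)\le\ell^{\hat\mu}(y)+\epsilon$.
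By (\ref{eq:query}), the policy $\pi^{\hat\mu}$ and prices $\eta^{\hat\mu}$ of the kept query thus satisfy, for all $\nu$,
\begin{equation}\label{eq:outer}
J(\pi^{\hat\mu},\nu;y)\le\ell^{\hat\mu}(y)+\eta^{\hat\mu}\cdot(\hat\mu-\mu^\nu)+(2h+3)\epsilon .
\end{equation}

\emph{The outer loop.}
Lemma~\ref{lem:cert} now returns guesses $\hat\mu_j$ and weights $\zeta_j$ with
\[\sum_j\zeta_j\,\eta^{\hat\mu_j}\cdot(\hat\mu_j-\mu)\le\epsilon\qquad\text{for all }\mu\in[0,1]^A.\]
Let $\ell=\sum_j\zeta_j\ell^{\hat\mu_j}$.
Let $\pi$ simulate all the policies $\pi^{\hat\mu_j}$ on the observed modes and play the $\zeta$-average of their configurations.
For each $\nu$, the cost $J$ is convex in the policy.
Averaging (\ref{eq:outer}) therefore gives $J(\pi,\nu;y)\le\ell(y)+(2h+4)\epsilon$, which proves (\ref{eq:inv}).

\emph{Running time.}
The function $U^S_{w_{m-1}}$ is $(L+w_m+1)$-Lipschitz in each $z_v$ and $1$-Lipschitz in each $c_v$, on the whole parameter space.
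By (\ref{eq:minor}), the slopes of $\lambda_r$ obey the same bounds.
In both loops, we may thus take $G=(nh)^{O(1)}(L+1)\Delta$, and the dimension is at most $h(B+n)$.
Each call makes polynomially many recursive calls.
The depth is at most $n$, and the accuracy shrinks by a factor $2h+4$ per level.
This gives the stated bound, which also bounds the work needed to simulate all stored policies.
\hfill$\Box$\par\medskip

For rational piecewise-linear costs, rational polytopes $\PP_t^\theta$ and a weighted $\ell_1$ norm, one can use the finite-precision ellipsoid method \cite{GLS}.
The rounding of $\hat u_v$ stops bit lengths from compounding along the horizon.
For fixed $n$, the algorithm is then polynomial in the Turing model.

\section{Lower Bounds}

We show that the factors must grow at least linearly with $n$.
Both results come from one construction, in which each additional mode adds one level of recursion.
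Recursive amplification of a constant gap is a familiar device \cite{HK}; the point here is that a level needs only one mode.

Let $k=n-1\ge1$ and $\Theta=\{0,1,\ldots,k\}$.
Take a complete tree whose root has level $k$ and whose leaves have level $0$.
Each leaf is a block of capacity $1$.
We use $\gamma=1$, the $\ell_1$ norm, $x_1=0$ and $\theta_1=0$.
After an initial step of zero cost, the time steps follow a depth-first visit of the tree.
The visit of a vertex $u$ of level $j$ is as follows.
\begin{itemize}
\item If $j\ge1$, each child is visited in turn, after a \emph{selection step} that sends modes $0$ and $j$ into $\{0,j\}$.
After the last child, one more step sends mode $j$ to $0$.
These steps cost nothing and leave all other modes unchanged.
\item The visit ends with a \emph{test step}, which changes no mode and has an operating cost only in mode $0$.
\end{itemize}
The controller thus knows the mode of a test when it chooses the configuration for that test.

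Call $u$ \emph{live} if its test occurs in mode $0$, and \emph{dead} otherwise.
A child of a live vertex is live exactly when its selection step gives mode $0$.
All descendants of a dead vertex are dead.
Let $x(u)$ be the total active capacity on the leaves under $u$.

For a live internal vertex $u$, let $D_u$ be the set of leaves under its dead children.
The sets $D_u$ are pairwise disjoint and contain no live leaf.
Capacity used in different sets $D_u$ must therefore be paid for separately.

\begin{thm}\label{thm:table}
For every $n\ge2$ and $\epsilon>0$, there are $\beta>0$ and instances with $n$ modes, known transitions, $B\le h$ and arbitrarily large $h$ with the following property.
Every policy that uses at most $\exp(\beta h^{1/(n-1)})$ distinct configurations has cost at least $(2n-1-\epsilon)\OPT$.
\end{thm}
\begin{proof}
Give each internal vertex $N\ge2$ children, so that $B=N^k\le h\le7N^k$.
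At a selection step of level $j$, modes $0$ and $j$ both go to $0$ with probability $p$, and to $j$ otherwise.
Put $R_j=(pN)^j$.
The test of a live vertex $u$ of level $j$ costs $3|x(u)-R_j|$.

The expected number of live vertices of level $j$ is $R_{k-j}$.
Under a live vertex of level $j$, the number of live leaves is a generation of a branching process.
It has mean $R_j$ and, for $pN>1$, variance at most $R_j^2/(pN-1)$.
Switching on each live leaf just before its test thus shows that $\OPT\le(1+o(1))R_k$ as $N\to\infty$ with $p$ fixed.

Now consider a policy with at most $T$ configurations.
For a live vertex $u$ of level $j$, let $d_u=|x(u)-R_j|$ at its test.
If $j\ge1$, let $\chi_i$ indicate that its child $i$ is live.
Let $e_u$ be the maximum of $\sum_i(\chi_i-p)x(i)$ over the $T$ configurations.
Since $0\le x(i)\le N^{j-1}$, Hoeffding's lemma and the standard maximal inequality give
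\[\E[e_u\mid u\text{ live}]\le N^j\sqrt{\ln T/(2N)} .\]

At the test of $u$, the capacity under its live children is at most $p\,x(u)+e_u$.
The capacity on $D_u$ is hence at least $(1-p)R_j-d_u-e_u$.
Each live leaf $u$ has capacity at least $1-d_u$ at its test.
Let $Y$ be the total capacity switched on before the last test.
Disjointness gives
\[\E Y\ge\big(1+k(1-p)\big)R_k-\E\sum_{u\text{ live}}d_u-kN^k\sqrt{\ln T/(2N)} .\]
The switching cost is at least $2Y$ minus the capacity at the last test, and that capacity is at most $R_k+d_{\rm root}$.
The operating cost is $3\sum_{u\text{ live}}d_u$.
The expected total cost is therefore at least
\[\Big(1+2k(1-p)-2kp^{-k}\sqrt{\ln T/(2N)}\Big)R_k .\]
Since $\ln T\le7\beta N$, it suffices to choose $p$ small, then $\beta$ small, then $N$ large.
\end{proof}

The next result concerns the optimal value, which Theorem~\ref{thm:robust} approximates through its guarantee $\bar v$.
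It places no restriction on the form of the algorithm.

\begin{thm}\label{thm:hard}
There is an absolute constant $c>0$ such that, for every fixed $n\ge2$, it is NP-hard to approximate $\OPT$ for the robust MDP with $n$ modes within any factor less than $1+c(n-1)$.
This holds with the $\ell_1$ norm and with convex, nonincreasing, piecewise-linear, $1$-Lipschitz operating costs.
\end{thm}
\begin{proof}
We use the following consequence of \cite{PY,ALMSS} for bounded-degree graphs.
For some $c>0$, given a graph $H$ with $N$ edges and an integer $\tau$, it is NP-hard to distinguish between two cases.
In the first, every vertex cover of $H$ has size at least $\tau$.
In the second, some vertex cover has size at most $\tau-cN$.

Give each internal vertex of the tree two consecutive children $(e,s)$ and $(e,s')$ for each edge $e=\{s,s'\}$ of $H$.
At level $j$, the selection step before the first of these children lets nature choose any distribution on $\{0,j\}$.
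The step before the second exchanges modes $0$ and $j$.
Under a live vertex, nature thus makes exactly one endpoint of each edge live.
A live vertex of level $j$ has exactly $N^j$ live leaves.

The test of a live leaf $u$ costs $\max\{0,1-x(u)\}$.
For $u$ of level $j\ge1$ and a vertex $s$ of $H$, let $x(u,s)$ be the capacity under the children of $u$ of the form $(e,s)$.
The test of a live $u$ costs
\[\max\Big\{0,\ \tau N^{j-1}-\sum_s\min\{N^{j-1},x(u,s)\}\Big\}.\]
In data center terms, each $s$ is a job class with demand $N^{j-1}$, and the cost is the shortfall from a service quota.
For fixed $k$, the instance has polynomial size.

In the first case, switch on each live leaf just before its test.
The endpoints chosen under any live vertex form a vertex cover, so every test costs zero.
Hence $\OPT\le N^k$.

In the second case, let nature always choose endpoints in a fixed cover of size at most $\tau-cN$.
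The live children of $u$ then contribute at most $(\tau-cN)N^{j-1}$ to the sum over $s$.
The cost of the test of $u$ plus the capacity on $D_u$ is therefore at least $cN^j$.
There are $N^{k-j}$ live vertices of level $j$.
Each live leaf costs at least $1$ more, in switching or in shortfall.
By disjointness, $\OPT\ge(1+ck)N^k$.
\end{proof}

Both proofs also work with $\gamma<1$ if $(1-\gamma)h$ is small enough, at an arbitrarily small loss in the constants.

\section{Discussions}

We extend the guarantees to the infinite horizon and then review our assumptions.

\subsection{Infinite Horizon}

\begin{cor}
Suppose that the data are stationary, $\gamma<1$, and the operating costs are at most $F$ on $X$.
Then the cost and time bounds of Theorems~\ref{thm:known} and~\ref{thm:robust} hold at the infinite horizon, with additive error $2\delta$ and with
\[h=O\Big(\frac1{1-\gamma}\log\Big(2+\frac F{(1-\gamma)\delta}\Big)\Big).\]
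\end{cor}
\begin{proof}
Follow the finite-horizon policy for $h$ steps and then keep the configuration fixed.
The remaining cost is at most $\gamma^hF/(1-\gamma)\le\delta$.
Since costs are nonnegative, the finite-horizon optimum is at most the infinite-horizon one.
\end{proof}

The resulting policy is not stationary, but its approximation factor does not depend on $\gamma$.

\subsection{Assumptions}

\emph{Switching costs.}
Suppose that switching on costs $c_b^+>0$ per unit, switching off costs $c_b^-$ with $0\le c_b^-\le c_b^+$, and $x_1=0$.
The switching cost is the norm with weights $(c_b^++c_b^-)/2$, plus the linear term $\sum_b\frac12(c_b^+-c_b^-)(x_{t+1,b}-x_{t,b})$.
There is no reason to move at step $h$.
Summation by parts then turns the discounted linear terms into nonnegative linear operating costs, so both upper bounds apply.
Energy prices may vary freely with time.
If switching prices vary too, staying between $\|\cdot\|$ and $\Gamma\|\cdot\|$, our factors are multiplied by $\Gamma$.

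\emph{Lipschitz costs.}
The queueing delay used in \cite{Weng} is unbounded near overload.
It must be capped for our theorems to apply, for example by allowing jobs to be dropped at a fixed price.
That price may be very large, since only $\log L$ enters the running time.

\emph{Integer capacities.}
The construction behind Theorem~\ref{thm:known} uses only the triangle inequality.
A table with at most $(h+1)^n$ targets and factor $2n-1$ therefore exists for integer configurations too, even with nonconvex costs.
Convexity is needed to compute its targets efficiently, and it is needed throughout Theorem~\ref{thm:robust}.
We do not claim a polynomial-time algorithm for the integer problem.

\section{Conclusion}

With continuous capacities, convex Lipschitz operating costs and a fixed switching norm, a fixed number of load modes suffices for a constant-factor approximation in polynomial time, for any number of blocks and any horizon.
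With known transitions, the best factor for polynomial-size target tables is exactly $2n-1$.
With uncertain transitions, the best polynomial-time factor for the value lies between $1+c(n-1)$ and $n^2+n-1$, unless P$=$NP.

Closing this gap is a natural next step.
It would also be useful to remove $n$ from the exponent of the running time, and to treat modes that are not observed.

\end{document}
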